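# SHARP UNIFORM BOUNDS FOR RANDOM AND DETERMINISTIC APPROXIMATION IN MULTIRESOLUTION SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the exact order of the weighted uniform error in approximating the unit ball of $H^s(\mathbb R^d)$, $s>d/2$, by an average of $m$ independent, identically distributed multiresolution terms, and also by the best $m$ terms. The scaling function need only be bounded and compactly supported, with approximation order greater than $d/2$. The upper and lower bounds match uniformly in $m$, the confidence level and the weight, and as $s\downarrow d/2$. Lower approximation orders are also treated.

**AMS Subject Classification:** 41A25, 41A46, 42C40, 65C05

**Key Words:** multiresolution analysis (MRA), uniform approximation, random sampling, $m$-term approximation, empirical processes

## 1. Introduction

Let $f$ lie in the unit ball of the Sobolev space $H^s(\mathbb R^d)$, $s>d/2$, and let $\phi$ be a bounded, compactly supported scaling function of an MRA $\{V_n\}$. We ask how well $m$ dilated translates of $\phi$ can approximate $f$ in a weighted $L^\infty$ norm, when they are drawn at random and when they are chosen freely.

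Kon and Raphael [13, Theorem 11] average $m$ independently sampled multiples of sections of the reproducing kernel of $V_n$. With probability at least $1-\eta$, their error is at most a constant times
$$2^{-n(s-d/2)}+2^{nd}\sqrt{\frac{\ln(m/\eta)}{m}}. \tag{1}$$
Their weight decays at infinity. For fixed $\eta$, the best choice of $n$ gives the rate $(\ln m/m)^{(2s-d)/(4s+2d)}$, whose exponent is less than $1/2$ and tends to $0$ as $s\downarrow d/2$.

We sample the level as well as the position. Suppose that $\phi$ has approximation order $r>d/2$, and put $\sigma=\min(s,r)-d/2$. Let $w$ be any bounded weight that is constant on unit cubes. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the rearrangement of the numbers $w|_Q\,|Q|^{\sigma/d}$, where $Q$ runs over the dyadic cubes of side at most one. Our main result, Theorem 14, shows that the optimal errors have the orders
$$\frac{\max_{k\le m}\gamma_k\sqrt{\ln(k/\eta)}}{\sqrt{\sigma m}}\quad\text{for random averages},\qquad \frac{\gamma_m}{\sqrt{\sigma m}}\quad\text{for the best $m$ terms}.$$
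In particular, (1) can be replaced by $\sqrt{\ln(m/\eta)/(\sigma m)}$, with no weight at all. For the weight constructed in [13], the factor $\ln m$ also disappears. The lower bound holds for every sampling law, including laws that depend on $f$, are biased, or have no moments.

The method of [13] goes back to Girosi [11], and approximation by empirical averages goes back to Maurey [15]. Gnecco and Sanguineti [12] removed the logarithm from bounds of Girosi's type, which does not remove the weight or the factor $2^{nd}$. For $d=1$, Giné and Nickl [10] obtain the variance-sensitive order $\sqrt{n2^n/m}$ for projection estimators of a bounded density. This still grows with the level. Maxima of a rearranged sequence against a logarithm also govern the local Glivenko–Cantelli bounds of Cohen and Kontorovich [5] and Blanchard and Voráček [1], which concern binomial frequencies.

Deterministic $m$-term approximation in $L^\infty$ was developed by DeVore, Petrushev and Yu [8] and by Dahmen and Petrushev [6]. For smooth generators, the unweighted order $m^{-1/2}$ can be derived from that theory, and we do not claim it as new. Rearrangement formulas are also known for weighted sequence spaces, see [7]. To our knowledge, the sharp order for random averages is new even for $w=1$, as is the deterministic formula for arbitrary weights and merely bounded $\phi$, uniformly in $s$.

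Section 2 contains two consequences of refinability, which take the place of VC dimension. Section 3 gives upper and lower bounds for random sums. Section 4 collects facts about Sobolev spaces and weights, and Section 5 proves the main result.

## 2. Local Dimension

Throughout, $\phi$ is a real, bounded, compactly supported scaling function with orthonormal integer translates. We may assume that it vanishes outside $[0,L)^d$, $L\in\mathbb N$, and we put $l=L^d$. After setting $\phi=0$ on a null set invariant under integer translations and dyadic dilations, we may also assume that its finite refinement equation holds everywhere.

For $\lambda=(j,k)$ with $j\ge0$ and $k\in\mathbb Z^d$, write
$$|\lambda|=j,\qquad \phi_\lambda(x)=\phi(2^jx-k),\qquad S_\lambda=2^{-j}(k+[0,L)^d).$$
A dyadic cube of level $j$ is a set $2^{-j}(k+[0,1)^d)$, and a *unit cube* is one of level $0$. The $l$ cubes of level $|\lambda|$ that make up $S_\lambda$ are the *cells* of $\lambda$. The refinement equation gives the following property.

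**(LD)** On a dyadic cube of level $n$, the functions $\phi_\lambda$ with $|\lambda|\le n$ span a space of dimension at most $l$.

In Sections 2 and 3, the constants in $\lesssim$ depend only on $\phi$ and $d$.

**Definition 1.** For a real array $c=(c_\lambda)$, let $c_j$ be its part at level $j$, and put
$$Tc=\sum_\lambda c_\lambda\phi_\lambda,\qquad \|c\|_*=\sum_{j\ge0}\|c_j\|_2 .$$

At most $l$ functions of each level are non-zero at a given point, so
$$\|Tc\|_\infty\lesssim\sum_j\|c_j\|_\infty\le\|c\|_*. \tag{2}$$

**Proposition 2.** *For every finite non-empty index set $\Lambda$ there is a set $X$ of at most $l^2\#\Lambda$ points such that $\sup|g|\le 2l\max_X|g|$ for all $g\in\operatorname{span}\{\phi_\lambda:\lambda\in\Lambda\}$.*

*Proof.* The indices in $\Lambda$ have at most $l\#\Lambda$ cells. For each such cell $Q$, let $R_Q$ be the set of points of $Q$ lying in no smaller one. Every $g$ in the span vanishes outside $\bigcup R_Q$.

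On $R_Q$, the terms of level finer than $Q$ vanish. By (LD), the span restricted to $R_Q$ has a basis $g_1,\dots,g_n$ with $n\le l$. If $n\ge1$, choose $x_1,\dots,x_n\in R_Q$ at which $|\det(g_i(x_k))|$ is at least half its supremum. By Cramer's rule, the corresponding Lagrange functions are bounded by $2$ on $R_Q$. Thus $|g|\le2l\max_k|g(x_k)|$ there. Let $X$ consist of all the chosen points. □

The next proposition gives the rate $1/m$ for summable arrays. For smooth generators this rate goes back to [8], and related decompositions of dyadic trees appear in [4]. Our proof uses Carathéodory's theorem in place of smoothness.

**Proposition 3.** *Let $c$ be finitely supported, $A=\sum|c_\lambda|$ and $\epsilon>0$. There are numbers $t_\lambda\ge0$, at most $(l+1)(lA/\epsilon+2^d)$ of them non-zero, such that*
$$\Big\|Tc-\sum_\lambda t_\lambda c_\lambda\phi_\lambda\Big\|_\infty\le2^{d+1}\|\phi\|_\infty\,\epsilon .$$

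*Proof.* Give each dyadic cube $Q$ the mass $\mu(Q)=\sum|c_\lambda|$, summed over those $\lambda$ of which $Q$ is a cell. The total mass is $lA$. All cubes of positive mass lie in $2^d$ dyadic cubes of one negative level, which we call roots.

Inside the roots, proceed from the finest level occurring in $c$ to coarser levels. Put
$$\rho(Q)=\mu(Q)+\sum_{Q'\text{ an unmarked child of }Q}\rho(Q'),$$
and mark $Q$ if $\rho(Q)>\epsilon$. Distinct marked cubes account for disjoint portions of the mass, so at most $lA/\epsilon$ cubes are marked. Finally, mark the roots as well.

For a marked cube $E$, let $G_E$ be the set of indices having a cell that lies strictly inside $E$ and in no smaller marked cube. Then $\sum_{G_E}|c_\lambda|\le2^d\epsilon$, because each unmarked child of $E$ has $\rho\le\epsilon$. For every marked $E$, of level $n$ say, impose the conditions
$$\sum_{|\lambda|\le n}(t_\lambda-1)c_\lambda\phi_\lambda=0\ \text{ on }E,\qquad \sum_{\lambda\in G_E}(t_\lambda-1)|c_\lambda|=0 .$$
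By (LD), these amount to at most $l+1$ linear equations per marked cube. The whole system has the non-negative solution $t\equiv1$. By Carathéodory's theorem for cones, it has a non-negative solution with no more non-zero entries than there are equations.

Let $x$ lie in a root, and let $E$ be the smallest marked cube containing $x$. The terms of level at most that of $E$ contribute no error at $x$. Every other term that is non-zero at $x$ belongs to $G_E$. Hence the error at $x$ is at most $\|\phi\|_\infty\sum_{G_E}(1+t_\lambda)|c_\lambda|\le2^{d+1}\|\phi\|_\infty\epsilon$. □

**Corollary 4.** *If $\|c\|_*<\infty$ and $\epsilon>0$, there is an array $c'$ with $\operatorname{supp}c'\subset\operatorname{supp}c$ such that*
$$\#\operatorname{supp}c'\lesssim\|c\|_*^2/\epsilon^2,\qquad \|Tc-Tc'\|_\infty\lesssim\epsilon .$$

*Proof.* Normalize so that $\|c\|_*=1$. If $\epsilon\ge1$, take $c'=0$. Otherwise discard a tail of levels of norm at most $\epsilon$, and all entries with $|c_\lambda|\le\epsilon\|c_{|\lambda|}\|_2$. By (2), the resulting error is $\lesssim\epsilon$. What remains is finitely supported and has $\ell^1$ norm at most $\sum_j\|c_j\|_2/\epsilon=1/\epsilon$. Apply Proposition 3. □

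## 3. Upper and Lower Bounds for Random Sums

We use Talagrand's inequality in the following form.

**Theorem 5.** (see Bousquet [2]) *Let $Y_1,\dots,Y_m$ be i.i.d. random functions on a countable set, with $|Y_1(x)|\le b$ and $\mathbb EY_1(x)^2\le v$ for all $x$. Put $Z=\sup_x|\sum_i(Y_i(x)-\mathbb EY_i(x))|$. For $u>0$, with probability at least $1-e^{-u}$,*
$$Z\le2\mathbb EZ+C(\sqrt{mvu}+bu),$$
*where $C$ is an absolute constant.*

We sample coefficients according to their squares and suppress the small ones. This device is familiar from matrix sparsification [9].

**Proposition 6.** *Let $c$ be finitely supported, and let $\beta_j>0$ be such that the numbers $p_\lambda=c_\lambda^2/\beta_{|\lambda|}$ have sum at most $1$. Draw $\lambda_1,\dots,\lambda_m$ independently with these probabilities, giving any remaining probability to a blank outcome.*

*Let $\emptyset\ne\Lambda\subset\operatorname{supp}c$, let $v$ be at least the sum of $\beta_j$ over the levels occurring in $\Lambda$, and let $u\ge\ln(2\min(m,\#\Lambda))$. Put*
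$$Y_i=\frac{c_{\lambda_i}}{p_{\lambda_i}}\phi_{\lambda_i}\quad\text{if }\lambda_i\in\Lambda\text{ and }|c_{\lambda_i}|\ge\beta_{|\lambda_i|}\sqrt{\frac{u}{vm}},$$
*and $Y_i=0$ otherwise. Then, with probability at least $1-e^{-u}$,*
$$\Big\|\sum_{\lambda\in\Lambda}c_\lambda\phi_\lambda-\frac1m\sum_{i=1}^mY_i\Big\|_\infty\lesssim\sqrt{\frac{uv}{m}} .$$

*Proof.* By (2), the suppressed terms satisfy $\|\sum_\Lambda c_\lambda\phi_\lambda-\mathbb EY_1\|_\infty\lesssim v\sqrt{u/(vm)}=\sqrt{uv/m}$. Moreover,
$$|Y_1|\le b:=\|\phi\|_\infty\sqrt{vm/u},\qquad \mathbb EY_1(x)^2\le\sum_{\lambda\in\Lambda}\beta_{|\lambda|}\phi_\lambda(x)^2\lesssim v .$$
Only finitely many functions occur, so the suprema below may be restricted to a countable set.

Let $\varepsilon_i$ be independent random signs, and put $\rho=\mathbb E\sup_x|\sum_i\varepsilon_iY_i(x)|$. Given the sample, Proposition 2 reduces this supremum, up to the factor $2l$, to a maximum over at most $l^2\min(m,\#\Lambda)$ points. The subgaussian maximal inequality therefore gives
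$$\rho^2\lesssim u\,\mathbb E\sup_x\sum_iY_i(x)^2 .$$
By symmetrization and the contraction principle [14, Lemma 6.3 and Theorem 4.12],
$$\mathbb E\sup_x\Big|\sum_i\big(Y_i(x)^2-\mathbb EY_i(x)^2\big)\Big|\le2\,\mathbb E\sup_x\Big|\sum_i\varepsilon_iY_i(x)^2\Big|\le8b\rho .$$
Thus $\rho^2\lesssim u(mv+b\rho)$, and so $\rho\lesssim\sqrt{mvu}+bu\lesssim\sqrt{mvu}$. Since $\mathbb EZ\le2\rho$, Theorem 5 completes the proof. □

**Corollary 7.** *If $\|c\|_*<\infty$ and $0<\eta\le1/2$, there are i.i.d. random functions $Y_i$, each a multiple of one $\phi_\lambda$ with $c_\lambda\neq0$, such that with probability at least $1-\eta$,*
$$\Big\|Tc-\frac1m\sum_{i=1}^mY_i\Big\|_\infty\lesssim\|c\|_*\sqrt{\frac{\ln(m/\eta)}m}.$$

*Proof.* By (2), we may assume that $c$ is finitely supported. In Proposition 6 take $\Lambda=\operatorname{supp}c$, $\beta_j=\|c_j\|_2\|c\|_*$ on the levels that occur, $v=\|c\|_*^2$ and $u=\ln(m/\eta)$. □

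The converse rests on the next proposition, which makes no moment assumption.

**Proposition 8.** *There is an absolute integer $M_0$ with the following property. Let $M\ge M_0$ and $0<\eta\le1/2$. Let $Z_1,\dots,Z_m$ be i.i.d. vectors in $\mathbb R^M$, each having at most one non-zero coordinate. Then*
$$\mathbb P\Big(\Big\|\sum_iZ_i-(1,\dots,1)\Big\|_\infty\le\delta\Big)<1-\eta,\qquad\text{where }\ \delta=\frac1{12}\min\Big(1,\sqrt{\frac{M\ln(M/\eta)}m}\Big).$$

*Proof.* First consider a real random walk $W_n$ with i.i.d. steps and $W_0=0$. Call $n$ *good* if $\mathbb P(|W_n-1|\le\delta)\ge3/4$. We claim that all good integers lie in an interval
$$I=[n_0,(1+4\delta)n_0],\qquad n_0\ge1. \tag{3}$$
Clearly $0$ is not good. Let $\psi$ be the characteristic function of a step. If $n$ is good and $0\le t\le1/\delta$, then
$$\operatorname{Re}\big(e^{-it}\psi(t)^n\big)\ge\tfrac34\cos1-\tfrac14>0 .$$
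So $\psi$ has a continuous argument $\theta$ on $[0,1/\delta]$ with $\theta(0)=0$, and by continuity $|n\theta(t)-t|<\pi/2$ there. Taking $t=1/\delta$, we see that the ratio of two good integers is at most $(1+\pi\delta/2)/(1-\pi\delta/2)\le1+4\delta$. This proves the claim.

Next let $N$ be binomial with parameters $m'$ and $p\le1/2$, and put $\mu=m'p$. We claim that every interval of the form (3) satisfies
$$\mathbb P(N\notin I)\ge\tfrac14e^{-32-32\delta^2\mu}. \tag{4}$$
If $\mu<16$, this follows from $\mathbb P(N=0)\ge e^{-2\mu}$. Otherwise put $h=4\max(\delta,\mu^{-1/2})\le1$. Since $(1+h/2)/(1-h/2)>1+4\delta$, one of the events
$$A_-=\{N\le(1-h/2)\mu\},\qquad A_+=\{N\ge(1+h/2)\mu\}$$
is disjoint from $\{N\in I\}$. When $p$ is replaced by $(1\pm h)p$, Chebyshev's inequality gives $A_\pm$ probability at least $1-8/(h^2\mu)\ge1/2$. The likelihood ratio for this replacement has second moment $(1+h^2p/(1-p))^{m'}\le e^{2h^2\mu}$. By the Cauchy–Schwarz inequality, $\mathbb P(A_\pm)\ge\frac14e^{-2h^2\mu}$, which gives (4).

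Now let $p_k$ be the probability that coordinate $k$ of $Z_1$ is non-zero. If some $p_k=0$ there is nothing to prove, so assume $0<p_1\le\dots\le p_M$. For $k\le M/4$ we have $p_1+\dots+p_k\le1/4$ and $p_k\le4/(3M)$.

Let $N_k$ count the vectors whose $k$th coordinate is non-zero. Given all these counts, the coordinates of $\sum Z_i$ are independent, and the $k$th is distributed as a fixed random walk at time $N_k$. Given the counts and sums for the coordinates before $k$, where $k\le M/4$, the variable $N_k$ is binomial with $m'\le m$ and $p\le2/M$. Hence $32\delta^2\mu\le\frac12\ln(M/\eta)$. By (3) and (4), coordinate $k$ misses $[1-\delta,1+\delta]$ with conditional probability at least $\frac1{16}e^{-32}\sqrt{\eta/M}$.

For $M_0$ large enough, the probability that no coordinate misses is therefore at most
$$\exp\Big(-\tfrac1{16}e^{-32}\lfloor M/4\rfloor\sqrt{\eta/M}\Big)\le e^{-2\eta}<1-\eta. \qquad\square$$

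## 4. MRA and Sobolev Background

The orthogonal projection $P_j$ onto $V_j$ has kernel $2^{jd}\sum_k\phi(2^jx-k)\phi(2^jt-k)$, which vanishes for $|x-t|_\infty\ge L2^{-j}$. Through this kernel, $P_j$ acts on all locally integrable functions.

**Definition 9.** The *approximation order* $r$ is the largest integer such that $P_0$ reproduces all polynomials of degree less than $r$. With $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, the Sobolev and endpoint Besov norms are
$$\|f\|_{H^s}=\|\langle\xi\rangle^s\hat f\|_2,\qquad \|f\|_{B^{d/2}_{2,1}}=\sum_{i\ge0}2^{id/2}\|\hat f\,1_{\{2^i\le\langle\xi\rangle<2^{i+1}\}}\|_2 .$$

The space $H^s$ is denoted by $\mathcal L^2_s$ in [13]. It is standard (see [3, Chapters 2 and 3]) that $1\le r<\infty$, that $P_jf\to f$ in $L^\infty$ for bounded uniformly continuous $f$, and that for $1\le q\le\infty$,
$$\|P_jf\|_q\lesssim\|f\|_q,\qquad\|f-P_jf\|_q\lesssim2^{-jr}\|\nabla^rf\|_q . \tag{5}$$

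From now on $d/2<s\le s_0$, and constants may also depend on $s_0$. When $r>d/2$ they do not depend on $s$, and we put
$$\sigma=\min(s,r)-d/2,\qquad\tau=\min(\sigma,1/4),$$
so that $\tau\asymp\sigma$. When $r\le d/2$, constants may depend on $s$.

We need two localization inequalities. For a fixed $\zeta\in C_c^\infty(\mathbb R^d)$,
$$\sum_{k\in\mathbb Z^d}\|\zeta(\cdot-k)f\|_{H^s}^2\lesssim\|f\|_{H^s}^2. \tag{6}$$
For a fixed $\chi\in C_c^\infty((0,1)^d)$ and disjoint cubes $x_i+h_i[0,1)^d$ with $h_i\le1$,
$$\Big\|\sum_i(\chi g_i)\Big(\frac{\cdot-x_i}{h_i}\Big)\Big\|_{H^s}^2\lesssim\sum_ih_i^{d-2s}\|g_i\|_{H^s}^2 . \tag{7}$$
Both follow from the Leibniz rule for the exponents $0$ and $\lceil s_0\rceil$. Interpolation gives the intermediate exponents with uniform constants.

The *array of $f$* is defined by $Tc_0=P_0f$ and $Tc_j=P_jf-P_{j-1}f$ for $j\ge1$. Thus $f=Tc$ for $f$ in $H^s$ or $B^{d/2}_{2,1}$. The entry $c_\lambda$ depends only on the values of $f$ within a bounded distance of $S_\lambda$. Orthonormality and Hölder's inequality give $\|c_j\|_q\lesssim2^{jd/q}\|Tc_j\|_q$.

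**Lemma 10.** *Let $c$ be the array of $f$.*

*(a) If $r>d/2$, then $\|c\|_*\lesssim\|f\|_{B^{d/2}_{2,1}}$, and for $J\ge0$,*
$$\sum_j4^{j\tau}\|c_j\|_2^2\lesssim\|f\|_{H^s}^2,\qquad\sum_{j\ge J}\|c_j\|_2\lesssim\sigma^{-1/2}2^{-J\sigma}\|f\|_{H^s}. \tag{8}$$

*(b) If $r\le d/2$, put $\alpha=\min(s-d/2,r/2)$ and $q=d/(r-\alpha)>2$. Then*
$$\|c_j\|_2\lesssim2^{j(d/2-r)}\|f\|_{H^s},\qquad\|c_j\|_q\lesssim2^{-j\alpha}\|f\|_{H^s}.$$

*Proof.* Split $\hat f$ at $\langle\xi\rangle=2^j$ and apply (5) to the two parts. This gives
$$\|c_j\|_2^2\lesssim2^{jd}\int\min(1,2^{-j}\langle\xi\rangle)^{2r}|\hat f(\xi)|^2\,d\xi . \tag{9}$$
In case (a) we have $r\ge d/2+1/2\ge d/2+\tau+1/4$. Summing geometric series in (9) yields the Besov estimate and the first inequality in (8). If $\sigma\le1/4$, the second inequality follows from the first by Cauchy–Schwarz. If $\sigma>1/4$, it follows from $\|c_j\|_2\lesssim2^{-j\sigma}\|f\|_{H^s}$, which is again a consequence of (9).

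Part (b) follows from (5) and the embeddings of $H^s$ in $W^{r,2}$ and $W^{r,q}$. □

**Definition 11.** A *weight* is a bounded function $w\ge0$, not identically zero, that is constant on each unit cube. Put $\|g\|_{\infty,w}=\operatorname{ess\,sup}|gw|$, and write $w_Q$ for the value of $w$ on a dyadic cube $Q$ of level $j\ge0$. When $r>d/2$, let
$$\gamma(Q)=2^{-j\sigma}w_Q,\qquad\gamma_k=\sup_{\#\mathcal F=k}\ \min_{Q\in\mathcal F}\gamma(Q),$$
where $\mathcal F$ runs over sets of dyadic cubes of non-negative levels.

Upper bounds for any other bounded weight follow by replacing it with its supremum on each unit cube.

We have $\gamma_1=\|w\|_\infty$, and fewer than $k$ cubes satisfy $\gamma(Q)>\gamma_k$. Passing from cubes to their children shows that $\gamma_{2k}\ge2^{-\sigma}\gamma_k$. Hence
$$\gamma_{nk}\ge(2n)^{-\sigma}\gamma_k\qquad(n,k\ge1). \tag{10}$$

## 5. Main Result

We prove the lower bounds for a class of terms that contains both the functions $\phi_\lambda$ and the kernel sections used in [13]. Fix $K\ge2L$, on which constants may now depend.

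**Definition 12.** An *atom* is a function that, for some $j\in\mathbb Z$, belongs to $V_j$ and vanishes outside an axis-parallel cube of side $K2^{-j}$. No normalization is imposed. Put
$$E_m=\sup_{\|f\|_{H^s}\le1}\ \inf_{g_1,\dots,g_m\text{ atoms}}\Big\|f-\sum_{i=1}^mg_i\Big\|_{\infty,w}.$$
Let $R_m(\eta)$ be the supremum, over $\|f\|_{H^s}\le1$, of the infimum of those $\epsilon$ for which some i.i.d. random atoms $Y_1,\dots,Y_m$ satisfy
$$\mathbb P\Big(\Big\|f-\frac1m\sum_{i=1}^mY_i\Big\|_{\infty,w}\le\epsilon\Big)\ge1-\eta .$$
The law of the $Y_i$ may depend on $f$, $w$, $m$ and $\eta$.

Set $\Delta_M=\gamma_M/\sqrt{\sigma M}$ if $r>d/2$, and $\Delta_M=\|w\|_\infty M^{-r/d}$ if $r\le d/2$. In both cases $\Delta_M$ is decreasing and $\Delta_{2M}\asymp\Delta_M$.

**Proposition 13.** *For every $M\ge1$ there are a function $f$ with $\|f\|_{H^s}\le1$ and linear functionals $F_1,\dots,F_M$ on $L^\infty$ such that*
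$$F_if=1,\qquad|F_ig|\lesssim\Delta_M^{-1}\|g\|_{\infty,w},$$
*and at most one $F_i$ is non-zero on any given atom.*

*Proof.* We first choose finitely many unit cubes $U$ and integers $j_U\ge0$ with
$$M/2\le\sum_U2^{j_Ud}\lesssim M. \tag{11}$$
Let $J$ be the least integer with $2^{Jd}\ge M$. If $r\le d/2$, take one $U$ with $w_U\ge\|w\|_\infty/2$, and put $j_U=J$.

If $r>d/2$, take $M$ cubes with $\gamma(Q)\ge\gamma_M/2$. For each unit cube $U$ containing some of them, let $j_U$ be the finest level among these. The first inequality in (11) then holds. If some $j_U\ge J$, keep only that $U$ and lower $j_U$ to $J$. Otherwise pass to a minimal subfamily satisfying the first inequality. In either case (11) holds, and $w_U2^{-j_U\sigma}\ge\gamma_M/2$.

Write $Q^\circ$ for the cube concentric with $Q$ of half its side. Divide each $U^\circ$ into dyadic cubes of level $j_U+2$. By (11), we can select $M$ of the resulting disjoint cubes. Call them $Q_1,\dots,Q_M$, with levels $n_i$ and lower corners $x_i$. Fix an integer $a$ with $2^a>4(K+L)$, and put
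$$G_ig=(g-P_{n_i+a}g)|_{Q_i^\circ}.$$
This depends only on $g|_{Q_i}$, so $w_{Q_i}\|G_ig\|_\infty\lesssim\|g\|_{\infty,w}$.

If an atom $g$ has $G_ig\ne0$, then its level exceeds $n_i+a$, and its cube comes within $L2^{-n_i-a}$ of $Q_i^\circ$. By the choice of $a$, that cube lies in $Q_i$. This can happen for at most one $i$.

It now suffices to find $f$ with
$$\|f\|_{H^s}\lesssim1,\qquad w_{Q_i}\|G_if\|_\infty\gtrsim\Delta_M\quad(1\le i\le M). \tag{12}$$
Indeed, we then normalize $f$ and obtain $F_ig$ by integrating $G_ig$ against a suitable function in $L^1(Q_i^\circ)$. Fix $\chi\in C_c^\infty((0,1)^d)$ equal to $1$ on $D=[1/4,3/4]^d$.

Suppose first that $s\le r$. We claim that some $g$ with $\|g\|_{H^s}\le1$ satisfies
$$\|\chi g-P_a(\chi g)\|_{L^\infty(D)}\gtrsim\sigma^{-1/2}.$$
Point evaluation on $H^s$ has norm of order $(\int\langle\xi\rangle^{-2s}d\xi)^{1/2}\asymp\sigma^{-1/2}$, whereas $\|P_a(\chi g)\|_\infty\lesssim\|g\|_2$. This proves the claim when $\sigma$ is below a fixed positive number. For the remaining $\sigma$, take a fixed $g$ in the unit ball of $H^{s_0}$ whose restriction to $D$ is outside the finite-dimensional space $V_a|_D$. By (7) and scaling,
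$$f(x)=M^{-1/2}\sum_i2^{-n_i\sigma}(\chi g)(2^{n_i}(x-x_i))$$
satisfies (12).

Suppose next that $s>r$. Choose a monomial $p$ of degree $r$ for which $e=p-P_0p\neq0$. Polynomials of lower degree are reproduced, so $e$ is $\mathbb Z^d$-periodic. Also $p-P_jp=2^{-jr}e(2^j\cdot)$. With $x_U$ the lower corner of $U$, put
$$f(x)=M^{-1/2}\sum_U2^{j_Ud/2}(\chi p)(x-x_U).$$
Then $\|f\|_{H^s}\lesssim1$ by (7) and (11). For $Q_i\subset U$, the cube $Q_i^\circ$ contains a full period of $e(2^{n_i+a}\cdot)$. Therefore
$$w_U\|G_if\|_\infty\gtrsim w_UM^{-1/2}2^{j_U(d/2-r)}\gtrsim\Delta_M. \qquad\square$$

**Theorem 14.** *Let $\phi$ be a bounded, compactly supported scaling function of approximation order $r$. Let $d/2<s\le s_0$, let $w$ be a weight, and let $m\ge1$ and $e^{-m}\le\eta\le1/2$.*

*(a) If $r>d/2$, then*
$$R_m(\eta)\asymp\frac1{\sqrt{\sigma m}}\max_{1\le k\le m}\gamma_k\sqrt{\ln\frac k\eta},\qquad E_m\asymp\frac{\gamma_m}{\sqrt{\sigma m}}.$$
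*The constants are independent of $m$, $\eta$, $w$ and $s$.*

*(b) If $r\le d/2$, then $E_m\asymp\|w\|_\infty m^{-r/d}$. With $M=\lceil m/\ln(m/\eta)\rceil$, we have*
$$R_m(\eta)\asymp\|w\|_\infty M^{-r/d}\quad\text{if }r<d/2,$$
$$\|w\|_\infty M^{-1/2}\lesssim R_m(\eta)\lesssim\|w\|_\infty M^{-1/2}\ln(2M)\quad\text{if }r=d/2 .$$
*The constants are independent of $m$, $\eta$ and $w$.*

*All the upper bounds are attained with atoms that are multiples of single functions $\phi(2^jx-k)$.*

**Remark.** No continuity of $\phi$ is assumed. The hypothesis of [13] that the wavelets lie in a homogeneous Sobolev space of order $-s$ is not needed.

*Proof. Lower bounds.* Apply Proposition 13 with $m+1$ functionals. Given any $m$ atoms, one functional vanishes on all of them. Hence $E_m\gtrsim\Delta_{m+1}\asymp\Delta_m$.

For random atoms, take $N\ge M_0$ functionals and apply Proposition 8 to the vectors $Z_i=(F_kY_i/m)_{k\le N}$. This gives
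$$R_m(\eta)\gtrsim\Delta_N\min\Big(1,\sqrt{\frac{N\ln(N/\eta)}m}\Big). \tag{13}$$
Since $\Delta_{M_0N}\asymp\Delta_N$, inequality (13) holds for all $N\ge1$.

In case (a), fix $k\le m$, and put $u=\ln(k/\eta)\le2m$ and $N=\min(k,\lceil m/u\rceil)$. Then $\gamma_N\ge\gamma_k$ and $Nu\le3m$. Also $\ln(N/\eta)\ge u/2$, because $u-\ln u\ge u/2$. The minimum in (13) is therefore at least $\sqrt{Nu/(3m)}$, and $R_m(\eta)\gtrsim\gamma_k\sqrt{u/(\sigma m)}$.

In case (b), take $N=M$. The same calculation with $u=\ln(m/\eta)$ gives $M\ln(M/\eta)\ge m/2$, so $R_m(\eta)\gtrsim\Delta_M$.

For the rest of the proof, $\|f\|_{H^s}\le1$ and $c$ is the array of $f$.

*Random upper bound in (a).* Let $\Gamma=\max_{k\le m}\gamma_k\sqrt{\ln(k/\eta)}$. By (2) and (8), we may truncate $c$ to a finite set with arbitrarily small error. By (8), the numbers $\beta_j=C_14^{-j\tau}$ are admissible in Proposition 6 for a suitable constant $C_1$, and
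$$\sum_{j\ge J}\beta_j\lesssim4^{-J\tau}/\sigma .$$

Suppose that $\ln m\le1/\tau$. Then $\gamma_m\asymp\gamma_1$ by (10). Proposition 6, with $\Lambda=\operatorname{supp}c$ and $u=\ln(m/\eta)$, gives a weighted error $\lesssim\gamma_1\sqrt{u/(\sigma m)}\lesssim\Gamma/\sqrt{\sigma m}$.

Now suppose that $\ln m>1/\tau$, and put $B=\lceil1/\tau\rceil$. The term $k=\lceil e^{1/\tau}\rceil\le m$ in $\Gamma$, together with (10), shows that
$$\gamma_1\sqrt B\lesssim\Gamma. \tag{14}$$
Fewer than $m$ unit cubes have $w_U>\gamma_m$. List them as $U_1,U_2,\dots$ in order of non-increasing weight. For $b\ge0$, let $\Lambda_{\nu,b}$ consist of those $\lambda\in\operatorname{supp}c$ with $bB\le|\lambda|<(b+1)B$ for which $U_\nu$ is the first listed cube meeting $S_\lambda$. Let $\Lambda_\infty$ be the rest of $\operatorname{supp}c$.

On $S_\lambda$ we have $w\le\gamma_\nu$ if $\lambda\in\Lambda_{\nu,b}$, and $w\le\gamma_m$ if $\lambda\in\Lambda_\infty$. Moreover $\#\Lambda_{\nu,b}\le C_22^{(b+1)Bd}$ for a constant $C_2\ge1$.

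Apply Proposition 6 to each non-empty set, using the same sample for all of them. The parameters are
$$v\asymp4^{-b}/\sigma,\qquad u=\ln(8C_2\nu^2/\eta)+(b+1)Bd\qquad\text{for }\Lambda_{\nu,b},$$
and $v\asymp1/\sigma$, $u=\ln(2m/\eta)$ for $\Lambda_\infty$. The failure probabilities $e^{-u}$ have sum at most $\eta$. The sets are disjoint, so the sum of their approximants is an average of $m$ i.i.d. multiples of single functions $\phi_\lambda$.

Outside the failure events, $\Lambda_\infty$ contributes a weighted error $\lesssim\gamma_m\sqrt{\ln(2m/\eta)/(\sigma m)}\lesssim\Gamma/\sqrt{\sigma m}$. For fixed $\nu$, the sets $\Lambda_{\nu,b}$ together contribute at most a constant times
$$\frac{\gamma_\nu}{\sqrt{\sigma m}}\sum_{b\ge0}2^{-b}\sqrt{\ln(\nu/\eta)+(b+1)B}\ \lesssim\ \frac{\Gamma}{\sqrt{\sigma m}},$$
by (14). This contribution vanishes at $\ell^\infty$ distance greater than $L$ from $U_\nu$. So only boundedly many $\nu$ contribute at any point, and the bound follows.

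*Deterministic upper bound in (a).* Assign $\lambda=(j,k)$ to the unit cube $U$ containing $2^{-j}k$. Each $U$ receives $2^{jd}$ indices of level $j$. Their sets $S_\lambda$ lie in $U^+=U+[0,L)^d$, and the cubes $U^+$ have bounded overlap.

Choose $\zeta$ in (6) equal to $1$ on a sufficiently large ball, and put $a_U=\|\zeta(\cdot-x_U)f\|_{H^s}$. Then $\sum a_U^2\lesssim1$. The entries assigned to $U$ are also entries of the array of $\zeta(\cdot-x_U)f$. They therefore obey Lemma 10 with $a_U$ in place of $\|f\|_{H^s}$.

Let $\bar w_U=\max_{U^+}w$, and ignore those $U$ with $\bar w_U=0$. Let $J_U\ge0$ be the least integer with $\bar w_U2^{-J_U\sigma}\le\gamma_m$. Keep all terms assigned to $U$ with level below $J_U$. Their number equals the number of cubes with $\gamma(Q)>\gamma_m$ inside a unit cube where $\bar w_U$ is attained. Each unit cube serves at most $(L+1)^d$ cubes $U$, so at most $(L+1)^dm$ terms are kept.

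By (8), the remaining array $c^U$ assigned to $U$ satisfies
$$\bar w_U\|c^U\|_*\lesssim\sigma^{-1/2}\gamma_ma_U=\sqrt m\,\Delta_ma_U .$$
Apply Corollary 4 to $c^U$ with $\epsilon=\Delta_m/\bar w_U$. This uses $\lesssim ma_U^2$ terms. The error vanishes outside $U^+$ and has weighted norm $\lesssim\Delta_m$.

In all, we have used $\lesssim m$ terms and made an error $\lesssim\Delta_m$. Since $\Delta_{2m}\asymp\Delta_m$, and the zero approximant has error $\lesssim\Delta_1$, it follows that $E_m\lesssim\Delta_m$ for every $m$.

*Upper bounds in (b).* We may take $w=1$. Define $a_U$ as above, let $\alpha$ and $q$ be as in Lemma 10(b), and put $\epsilon=N^{-r/d}$ for an integer $N\ge1$.

If $a_U\le\epsilon$, discard all terms assigned to $U$. Otherwise let $J$ be the least integer with $a_U2^{-Jr}\le\epsilon$. Keep the terms of level at most $J$, and at each level $j>J$ keep those with $|c_\lambda|>\epsilon2^{-(j-J)\alpha/2}$. By Lemma 10(b), the number of the latter is $\lesssim2^{Jd}2^{-(j-J)\alpha q/2}$. Since $d/r\ge2$, the array $c'$ of all kept terms satisfies
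$$\#\operatorname{supp}c'\lesssim\sum_U(a_U/\epsilon)^{d/r}\lesssim N,\qquad\|f-Tc'\|_\infty\lesssim N^{-r/d}.$$
This gives the bound for $E_m$, as in case (a).

By Lemma 10(b) and Hölder's inequality,
$$\|c'_j\|_2\lesssim\min\big(2^{j(d/2-r)},\,N^{1/2-1/q}2^{-j\alpha}\big).$$
Splitting the sum over $j$ at $2^{jd}=N$ gives $\|c'\|_*\lesssim N^{1/2-r/d}$ if $r<d/2$, and $\|c'\|_*\lesssim\ln(2N)$ if $r=d/2$. Take $N=M\asymp m/\ln(m/\eta)$ and apply Corollary 7 to $c'$. □

The weight constructed in [13] is $\inf_{|y-x|\le\beta}g(y)$, where $g\in L^2$ is positive and $\beta>0$ is fixed. Its supremum over each unit cube defines a weight $w$ with $\|w\|_2\lesssim\|g\|_2$. It is therefore covered by part (ii) below.

**Corollary 15.** *Let $r>d/2$ and $e^{-m}\le\eta\le1/2$.*

*(i) For $w=1$,*
$$R_m(\eta)\asymp\sqrt{\frac{\ln(m/\eta)}{\sigma m}},\qquad E_m\asymp\frac1{\sqrt{\sigma m}}.$$
*The same upper bounds hold for approximating $P_nf$ from within $V_n$, uniformly in $n\ge0$. Without the factor $\sigma^{-1/2}$, they hold on the unit ball of $B^{d/2}_{2,1}$.*

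*(ii) If $w\in L^2$, then, with constants depending on $s$,*
$$R_m(\eta)\lesssim\|w\|_2\sqrt{\frac{\ln(1/\eta)}m},\qquad E_m\lesssim\|w\|_2\,m^{-\min(1,\,s/d,\,r/d)}.$$

*(iii) For fixed $s$ and $\eta$, we have $R_m(\eta)=O(m^{-1/2})$ if and only if $\int e^{-A/w(x)^2}dx<\infty$ for some $A>0$.*

*Proof.* If $w=1$, then every $\gamma_k=1$. The other assertions in (i) follow from Lemma 10(a) and Corollaries 4 and 7, applied to $c$ or to its levels $j\le n$.

For (ii), put $q=\max(2,d/\sigma)$. The number of cubes with $\gamma(Q)\ge t$ is at most $2\sum_{w_U\ge t}(w_U/t)^{d/\sigma}\le2(\|w\|_2/t)^q$. Hence $\gamma_k\le(2/k)^{1/q}\|w\|_2$, and Theorem 14 applies.

In (iii), the rate holds exactly when $\sup_k\gamma_k^2\ln(2k)<\infty$. This is equivalent to the convergence, for some $A$, of
$$\sum_Qe^{-A/\gamma(Q)^2}=\sum_U\sum_{j\ge0}2^{jd}e^{-A4^{j\sigma}/w_U^2}.$$
Since $w$ is bounded, each inner sum lies between its first term and a fixed multiple of that term. □

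For comparison with (1), we record what the classical selection of largest coefficients gives when all terms must have one level. This holds for every $r$.

**Proposition 16.** *Let $2\le q\le\infty$, $w\in L^q$, $f\in L^2$ and $n\ge0$. Some combination $g$ of $m$ functions $\phi(2^nx-k)$ satisfies*
$$\|P_nf-g\|_{\infty,w}\lesssim\|w\|_q\|f\|_2\,(2^{nd}/m)^{1/2+1/q}.$$

*Proof.* Write $P_nf=\sum b_k\phi_{(n,k)}$, and let $\omega_k$ be the maximum of $w$ on $S_{(n,k)}$. Then $\|b\|_2\le2^{nd/2}\|f\|_2$ and $\|\omega\|_q\lesssim2^{nd/q}\|w\|_q$. Put $1/p=1/2+1/q$, and keep the $m$ terms with the largest $|b_k|\omega_k$. Every other term has $|b_k|\omega_k\le m^{-1/p}\|b\omega\|_p\le m^{-1/p}\|b\|_2\|\omega\|_q$. At most $l$ terms are non-zero at any point. □

Thus the second term of (1) can be replaced by $2^{nd}/m$ for the weight of [13], and by $\sqrt{2^{nd}/m}$ with no weight.

## 6. Conclusion

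For approximation order $r>d/2$, sampling across levels removes the factor $2^{nd}$, the separate approximation error and the need for a decaying weight from the bound of [13]. The resulting order cannot be improved by any average of i.i.d. atoms, for any weight. The best $m$-term order is determined for every $r$, and the order for random averages is determined for every $r\ne d/2$. When $r=d/2$, our bounds for random averages differ by one logarithmic factor, and we have not closed this gap.
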